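# A Sharp Transductive Bound for the Voted Classifier with an Application to Self-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the error of a majority vote on unlabeled examples can be from its error on labeled examples, given its margin distribution and its divergence from a prior. Our bound is two-sided, holds for all posteriors and all margin thresholds at once, and makes no assumption on where the errors lie. For equal sample sizes it is attained, up to a constant factor, for each individual signed margin distribution bounded away from $\pm1$. It has a computable form in which the slack depends only on the unsigned margins. For each unsigned margin distribution, this form is optimal up to a universal constant among all risk bounds, including those that inspect the whole unlabeled set. The result removes the bias of the transductive bound of Amini, Laviolette and Usunier. It also implies the optimal single-margin bound of Larsen and Schalburg, and improves on it polynomially when the margins are spread over several scales.

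## 1 Introduction

The unsigned margin of a majority vote can be computed without labels. Amini, Laviolette and Usunier [2] used this fact to convert a bound on the Gibbs risk into a bound on the transductive risk of the vote, and on its errors above a margin threshold. Their linear program places the errors on the smallest available margins. It is accurate when the errors really lie there, but otherwise its bias does not vanish as the sample grows. The multi-class extension [6] needs a similar condition. Sharper transductive Gibbs bounds [5] cannot remove the bias, which is present even when the Gibbs risk is known exactly.

Other PAC-Bayesian approaches use second-order surrogates [12], conditional Gibbs risks [11], or a vote drawn at random from a distribution over weights [4]. The results closest to ours are margin bounds [9,13]. For a finite set of voters, Larsen and Schalburg [10] found the optimal bound in terms of the fraction of examples below *one* margin, matching the lower bound of [7]. Høgsgaard [8] did the same for VC classes when this fraction is zero. Wei and Ma [16] use all the margins, through their mean inverse square, but require zero training error and lose a factor $\log^2 n$.

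In this paper we give a formula for the worst-case gap that is correct up to constants for each margin distribution separately. The proof approximates the vote with increasing accuracy by multiplicative updates of the prior. Each update is charged to the decrease it causes in one relative entropy, so all the accuracy levels share a single budget. Each update is also located through the margins of the current approximation, which makes it cheap to describe.

Several ingredients come from earlier work. Zhang [17] built covers from online learning algorithms, and Alon *et al.* [1] chained randomized covers of this kind. PAC-Bayesian chaining is due to Audibert and Bousquet [3]. Sharing a convex budget between scales underlies Talagrand's treatment of ellipsoids [14] and van Handel's interpolation method [15]. One of our lower bounds extends to many scales the idea, used in [7], of placing errors on under-sampled groups of examples.

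Section 2 states and proves the bound and its optimality. Section 3 relates it to single-margin bounds and to self-learning. Section 4 compares the bounds on an example, and section 5 discusses what remains open.

## 2 Sharp Transductive Bounds on the Risk of the Vote

We fix a pool of $N=l+u$ examples $(\mathbf x_i,y_i)\in\mathcal X\times\{-1,+1\}$. The labeled set $L$ is a uniformly random subset of $l$ indices, and $U$ is its complement. An i.i.d. sample reduces to this model by conditioning on the pool. Let $P_l$ and $P_u$ be the uniform distributions on $L$ and $U$, and let $\bar P=\frac12(P_l+P_u)$. The corresponding expectations are $\mathrm E_l,\mathrm E_u,\bar{\mathrm E}$.

Let $Q_0$ be a prior on a set of binary voters, chosen independently of the split. A posterior is a distribution $Q$ with $\mathrm{KL}(Q\|Q_0)<\infty$. Its vote, signed margin and unsigned margin are

$$B_Q(\mathbf x)=\mathrm{sgn}\,\mathbb E_{h\sim Q}h(\mathbf x),\qquad z_Q(i)=y_i\,\mathbb E_{h\sim Q}h(\mathbf x_i),\qquad m_Q=|z_Q|.$$

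Following [2], the risk is $R_u(B_Q)=P_u(B_Q\ne y)$ and the joint risk is $R_{u\wedge\theta}(B_Q)=P_u(B_Q\neq y\wedge m_Q>\theta)$. We define $R_l$ and $R_{l\wedge\theta}$ in the same way, and set

$$n=\min(l,u),\qquad \kappa_Q=\frac{\mathrm{KL}(Q\|Q_0)+1}{n},\qquad \iota=\frac{\ln(12/\delta)}{n}.$$

Suppose that an upper bound on the transductive Gibbs risk exceeds the true value by $\varepsilon_G$. By Lemma 3 of [2], the risk bound in Theorem 1 of [2] then equals

$$\inf_{\gamma\in(0,1]}\Big\{P_u(m_Q<\gamma)+\frac1\gamma\Big(\mathrm E_u\,m_Q[\![B_Q\neq y]\!]+\varepsilon_G-\mathrm E_u\,m_Q[\![m_Q<\gamma]\!]\Big)_+\Big\}.\tag{1}$$

To treat all thresholds together, call $(A,\tau)$ a *cut* of a margin vector $z$ if $\{z<\tau\}\subseteq A\subseteq\{z\le\tau\}$. The errors of $B_Q$ form a cut of $z_Q$ at $\tau=0$. The errors of margin above $\theta\geq0$ form a cut at $\tau=-\theta$. The *band* of radius $t>0$ is $\{|z-\tau|<t\}$, and the masses of its two sides are

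$$s_-(t)=\bar P\big(A\cap\{|z-\tau|<t\}\big),\qquad s_+(t)=\bar P\big(A^c\cap\{|z-\tau|<t\}\big).$$

Put $s=\min(s_-,s_+)$, $S=s_-+s_+$ and $r=\min(\bar P(A),\bar P(A^c))$. With $\sup\emptyset=0$, define

$$\pi(\epsilon)=\sup_{t:\ s(t)\ge\epsilon}\frac{\ln(S(t)/\epsilon)}{t^2},\qquad \Psi(\kappa)=\inf_{\alpha>0}\bigg\{\alpha+\sqrt{\kappa\int_\alpha^\infty\pi(\epsilon)\,d\epsilon}\bigg\}.\tag{2}$$

The function $\pi$ is nonincreasing and vanishes beyond $r$. In the proof it measures the cost, per unit of divergence, of describing $A$ up to a set of mass about $\epsilon$. Finally, for a distribution $\nu$ and a function $d\ge0$ on the pool, let

$$\Phi_\nu(d,\kappa)=\inf_{\gamma>0}\Big\{\nu(d<\gamma)+\sqrt{\kappa\,\mathrm E_\nu\max(d,\gamma)^{-2}}\Big\}.\tag{3}$$

### 2.1 Main Result

**Theorem 1** *Let $C=1600$ and $\delta\in(0,1]$. With probability at least $1-\delta$, for all posteriors $Q$ and all cuts $(A,\tau)$ of $z_Q$,*

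$$|P_u(A)-P_l(A)|\le C\big(\Psi(\kappa_Q)+\sqrt{r\iota}\,\big).\tag{4}$$

*On the same event, for all $Q$ and all $\theta\ge0$,*

$$|R_u(B_Q)-R_l(B_Q)|\le C\big(\Phi_{\bar P}(m_Q,\kappa_Q)+\sqrt\iota\,\big),\tag{5}$$

$$|R_{u\wedge\theta}(B_Q)-R_{l\wedge\theta}(B_Q)|\le C\big(\Phi_{\bar P}(|m_Q-\theta|,\kappa_Q)+\sqrt\iota\,\big).\tag{6}$$

Inequality (4) is a constraint on the unknown labels, and takes the place of the Gibbs constraint of [2]. The right-hand sides of (5) and (6) are computable from the observed data. The next statement shows that $\Psi$ has the right order for each margin distribution.

**Proposition 2** *Let $l=u=n$, $K\ge1$ and $\rho\in(0,1)$, and let the inputs be distinct. Take any $z\in[-\rho,\rho]^{2n}$ and any cut $(A,\tau)$ of $z$, with associated function $\Psi$. There exist a prior and a finite family $\mathcal Q$ of posteriors, each with a cut $(A_Q,\tau)$, such that $(z_Q,A_Q)$ is obtained from $(z,A)$ by permuting the indices, $\mathrm{KL}(Q\|Q_0)\le C_\rho K$, and*

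$$\mathbb E\max_{Q\in\mathcal Q}\big[P_u(A_Q)-P_l(A_Q)\big]\ge c\,\Psi(K/n).$$

*Here $c>0$ is universal and $C_\rho$ depends only on $\rho$.*

When $l=u$, the distribution $\bar P$ is uniform, so all members of $\mathcal Q$ have the same $\Psi$ and $r$. Letting $t\downarrow2$ in (2) gives

$$\pi(\epsilon)\ge\tfrac14\ln(1/\epsilon)\qquad(0<\epsilon\le r).\tag{7}$$

Also $r=0$ or $r\ge1/(2n)$. Considering $\alpha\ge r/2$ and $\alpha<r/2$ separately, we get $\sqrt{r/n}=O(\Psi(1/n))$. Integrating (4) over $\delta$ therefore bounds the expectation in Proposition 2 by $O_\rho(\Psi(K/n))$, for every prior and every such family. The upper and lower bounds thus match.

A risk bound could also use the unlabeled set in ways that go beyond margins. In the worst case for given unsigned margins, this cannot improve on (5).

**Proposition 3** *There is a universal $c>0$ with the following property. Let $u\ge l$, $K\ge1$ and $m\in(0,1]^N$. Let the inputs be distinct and let $\nu$ be uniform on the pool. There exist a prior and a finite family $\mathcal Q$ of posteriors, all with $m_Q=m$ and $\mathrm{KL}(Q\|Q_0)\le3K$, for which the following holds.*

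*Let $F(Q)$ be any quantity computed from the inputs, the split and the observed labels. Suppose that for every labeling, with probability at least $1-c$, we have $R_u(B_Q)\le F(Q)$ for all $Q\in\mathcal Q$. Then for some labeling, with probability at least $c$,*

$$\max_{Q\in\mathcal Q}\big[F(Q)-R_u(B_Q)\big]\ge c\,\Phi_\nu(m,K/l).$$

The map $\bar P\mapsto\Phi_{\bar P}(m,\kappa)$ is concave, the mean of $\bar P$ is $\nu$, and $\Phi_\nu(m,\kappa)\ge\min(1,\sqrt\kappa)$. For fixed $\delta$, the expected slack of (5) on this family is therefore $O(\Phi_\nu(m,K/l))$, which matches Proposition 3.

### 2.2 Proofs

We first take $l=u$ and write $\mu=\bar P$ for the uniform distribution on the pool. The upper bound is built from the following elementary stage.

A *transcript* consists of a header and a finite list of moves. The header is a pair $(w,\tau')$, where $w=2^{-p}$ for an integer $p\ge1$ and $\tau'\in w\mathbb Z\cap(-1,1)$. Put $w_j=2^jw$ for integers $j\ge0$. A move $(j,i,\sigma)$, with $\sigma=\pm1$, multiplies the current distribution on voters by $\exp(\sigma w_jy_ih(\mathbf x_i))$ and renormalizes it. We write $g$ for the signed margin of the current distribution, and

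$$V_j=\{i:|g(i)-\tau'|\le2w_j\}.$$

Started from a distribution $Q'$, a transcript outputs its final distribution $Q''$ and the set $A'=\{z_{Q''}<\tau'\}$.

The *reference law* on transcripts draws $p$ with probability $2^{-p}$ and then $\tau'$ uniformly. Before each move it stops with probability $1/2$. If it continues, it draws $j$ with probability $2^{-j-1}$, $\sigma$ uniformly, and $i$ uniformly from $V_j$ (from the pool if $V_j$ is empty). This law depends only on the pool and on $Q'$.

**Lemma 4** *Let $\mathrm{KL}(Q\|Q')<\infty$, let $(A,\tau)$ be a cut of $z=z_Q$, and let $0<\epsilon<r$ satisfy $\pi:=\pi(\epsilon)<\infty$. There is a law on transcripts started from $Q'$, called the guided law, such that every transcript in its support satisfies*

$$\mu(A\triangle A')\le2\epsilon,\qquad \Delta:=\mathrm{KL}(Q\|Q')-\mathrm{KL}(Q\|Q'')\ge0,$$

$$\ln\frac{\text{guided probability}}{\text{reference probability}}\le440\,\pi\Delta+\ln(208\,\pi).$$

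**Proof** *The header.* Let $t_*=\sup\{t:s(t)\le\epsilon\}$. It is positive because $\pi<\infty$, and finite because $\epsilon<r$. Since $s$ is left-continuous, one side $D$ of the band of radius $t_*$ has $\mu(D)\le\epsilon$. Let $J=[\tau-t_*,\tau]$ if this is the side in $A$, and $J=[\tau,\tau+t_*]$ otherwise. Then $z\le\min J$ on $A\setminus D$ and $z\ge\max J$ on $A^c\setminus D$. Both sets are nonempty, so $J\subseteq[-1,1]$.

Choose a power of two $w\in(t_*/6,t_*/3]$, and a multiple $\tau'$ of $w$ in the closed middle third of $J$. This is a valid header, and

$$z\le\tau'-w\ \text{ on }A\setminus D,\qquad z\ge\tau'+w\ \text{ on }A^c\setminus D,\qquad|\tau'-\tau|<4w.\tag{8}$$

For $t\ge6w$ we have $s(t)>\epsilon$, and hence

$$\ln2\le\ln(S(t)/\epsilon)\le\pi t^2.\tag{9}$$

Taking $t=6w$ gives $52\,\pi w^2\ge1$.

*The moves.* Let $W_j=\{i\in V_j:|g(i)-z(i)|\ge w_j\}$, which is empty for large $j$. If $\mu(W_j)\le2^{-j-1}\epsilon$ for all $j$, stop. Otherwise take the **largest** $j$ for which this fails, draw $i$ uniformly from $W_j$, and set $\sigma=\mathrm{sgn}(z(i)-g(i))$. By Hoeffding's lemma, this move decreases the divergence of $Q$ from the current distribution $\tilde Q$ by

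$$\sigma w_jz(i)-\ln\mathbb E_{h\sim\tilde Q}\,e^{\sigma w_jy_ih(\mathbf x_i)}\ \ge\ w_j|z(i)-g(i)|-\frac{w_j^2}2\ \ge\ \frac{w_j^2}2.\tag{10}$$

The procedure therefore terminates, and $\Delta\ge0$.

*Accuracy.* At termination, let $i\in(A\triangle A')\setminus D$. By (8), $|g(i)-z(i)|\ge w+|g(i)-\tau'|$. Let $j$ be the least index with $i\in V_j$. Either $j=0$ or $|g(i)-\tau'|>w_j$, and in both cases $i\in W_j$. Thus $\mu(A\triangle A')\le\mu(D)+\sum_j\mu(W_j)\le2\epsilon$.

*Cost.* Consider a move with index $j$. Since $V_j\subseteq V_{j+1}$, every point of $V_j\setminus W_{j+1}$ satisfies

$$|z-\tau|\le|z-g|+|g-\tau'|+|\tau'-\tau|<8w_j.$$

Maximality of $j$ gives $\mu(W_{j+1})\le\epsilon/4$. Using (9), we get $\mu(V_j)\le S(8w_j)+\epsilon/4\le\frac98S(8w_j)$. The likelihood ratio of the move is therefore

$$2^{j+3}\frac{\mu(V_j)}{\mu(W_j)}\le18\cdot4^j\,\frac{S(8w_j)}\epsilon.$$

By (9) and $4^j\le52\pi w_j^2$, its logarithm is at most $3\cdot4^j+64\pi w_j^2\le220\,\pi w_j^2$. By (10), these terms sum to at most $440\pi\Delta$. The header and the final stop have reference probability at least $w^2/4\ge1/(208\pi)$. $\square$

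**Proof of Theorem 1** *Equal sample sizes.* For $v\in\mathbb R^{2n}$ let $X(v)=\mathrm E_uv-\mathrm E_lv$. The split can be generated by pairing the points at random and sending one point of each pair to $L$ by a fair coin. Given the pairing, Hoeffding's lemma shows that $X(v)$ is sub-Gaussian with variance proxy $4\mathrm E_\mu v^2/n$. Hence

$$Y(v)=\frac{nX(v)^2}{16\,\mathrm E_\mu v^2}\quad\text{satisfies}\quad\mathbb Ee^{Y(v)}\le\sqrt2,$$

with the convention $Y(0)=0$.

Define a reference process $\Pi$ as follows. Draw $A_0$ uniformly from the empty set and the whole pool. Then run reference stages indefinitely, the first from $Q_0$ and each later one from the output of its predecessor. Let $A_1,A_2,\dots$ be the output sets, and $v_k=\mathbf 1_{A_k}-\mathbf 1_{A_{k-1}}$. The process does not depend on the split. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{k\ge1}2^{-k}\,\mathbb E_\Pi e^{Y(v_k)}\le\sqrt2/\delta.\tag{11}$$

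Fix such a split, a posterior $Q$, a cut, and $\alpha>0$ with $I:=\int_\alpha^\infty\pi<\infty$. We may assume $r>0$, since otherwise $X(\mathbf 1_A)=0$. Put $\epsilon_k=4^{-k}r$ and $\pi_k=\pi(\epsilon_k)$. Let $M$ be the number of $k\ge1$ with $\epsilon_k\ge2\alpha$. Then $\epsilon_M<8\alpha$, and since $\pi$ is nonincreasing,

$$T:=\sum_{k=1}^M\epsilon_k\pi_k\le2\sum_{k=1}^M\int_{\epsilon_k/2}^{\epsilon_k}\pi\le2I.$$

The guided process chooses $A_0$ with $\mu(A\triangle A_0)=r$, and applies Lemma 4 successively with $\epsilon_1,\dots,\epsilon_M$. Write $\mathbb E'$ for its expectation and $\Delta_k$ for the expected decrease of divergence in stage $k$. The decreases telescope, so

$$\sum_{k=1}^M\Delta_k\le\mathrm{KL}(Q\|Q_0).\tag{12}$$

Apply the Donsker–Varadhan inequality to the laws of $A_0$ and the first $k$ transcripts. With (11) and Lemma 4, it gives

$$\mathbb E'Y(v_k)\le\ln\frac3\delta+\sum_{i\le k}\big(440\,\pi_i\Delta_i+\ln(416\,\pi_i)\big).$$

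All the terms are nonnegative, by (7). Along every guided path $\mathrm E_\mu v_k^2\le2\epsilon_k+2\epsilon_{k-1}=10\epsilon_k$, so $\mathbb E'|X(v_k)|\le\sqrt{160\,\epsilon_k\mathbb E'Y(v_k)/n}$. Using subadditivity of the square root and $\sum_{k\ge i}\sqrt{\epsilon_k}=2\sqrt{\epsilon_i}$, we obtain

$$\sum_{k=1}^M\mathbb E'|X(v_k)|\le\sqrt{\frac{160}n}\bigg(\sqrt{r\ln\frac3\delta}+2\sum_{i=1}^M\sqrt{440\,\epsilon_i\pi_i\Delta_i}+2\sum_{i=1}^M\sqrt{\epsilon_i\ln(416\,\pi_i)}\bigg).$$

By Cauchy–Schwarz and (12), the first sum on the right is at most $\sqrt{440\,T\,\mathrm{KL}(Q\|Q_0)}$. For the second, $\pi_i\le4^iT/r$ gives $\ln(416\pi_i)\le T/r+5.1+i\ln4$. Jensen's inequality with weights $2^{-i}$ then bounds it by $\sqrt{T+8r}$.

Finally, $X(\mathbf 1_{A_0})=0$ and $|X(\mathbf 1_A-\mathbf 1_{A_M})|\le2\mu(A\triangle A_M)\le32\alpha$. Since $\sqrt{440x}+1\le21\sqrt{x+1}$, adding the pieces yields

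$$|P_u(A)-P_l(A)|\le32\alpha+752\sqrt{\kappa_QI}+85\sqrt{r\ln(3/\delta)/n}.\tag{13}$$

This proves (4) for $l=u$.

*Unequal sample sizes.* By symmetry assume $n=l<u$. Draw a uniformly random $n$-subset $U'$ of $U$. Given $L\cup U'$, the split $(L,U')$ is uniform. So (13), with $\delta/4$ in place of $\delta$, holds for this smaller pool with probability at least $1-\delta/4$. We use primes for the quantities computed on it.

Suppose that $(L,U)$ violates (4). Fix a violating posterior and cut, and a value of $\alpha$ in (2) for which the violation persists. List the points of $U\cap A$ by increasing $|z_Q-\tau|$. Their indicators of membership in $U'$ are exchangeable with mean $n/u$, so their running averages form a nonnegative reverse martingale. By Doob's inequality, with probability at least $3/4$ none of these averages exceeds $4n/u$. In that case $s'_-(t)\le4s_-(t)$ for all $t$. The same argument applies to $s_+$.

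The variance of $P_{u'}(A)$ is at most $P_u(A)(1-P_u(A))/n\le2r/n$. By Chebyshev's inequality, $|P_{u'}(A)-P_u(A)|\le\sqrt{8r/n}$ with probability at least $3/4$.

With probability at least $1/4$ all three events occur. Then $r'\le4r$ and $\pi'(4\epsilon)\le\pi(\epsilon)$ for all $\epsilon$, so $\int_{4\alpha}^\infty\pi'\le4I$. If (13) held on the smaller pool at $4\alpha$, we would have

$$|P_u(A)-P_l(A)|\le128\alpha+1504\sqrt{\kappa_QI}+173\sqrt{r\iota},$$

contrary to the violation. Thus a violation of (4) produces a violation on the smaller pool with conditional probability at least $1/4$. Hence (4) fails with probability at most $\delta$.

*The computable forms.* Fix $\gamma>0$. If $s(t)\ge\epsilon>s(\gamma)$, then $t>\gamma$, and monotonicity of $s$ and $S$ gives

$$\frac{\ln(S(t)/\epsilon)}{t^2}\le\int_\gamma^\infty[\![s(v)\ge\epsilon]\!]\,\ln\frac{S(v)}\epsilon\,\frac{2\,dv}{v^3}.$$

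Take the supremum over $t$, integrate over $\epsilon$, and let $\alpha\downarrow s(\gamma)$. This gives

$$\Psi(\kappa)\le s(\gamma)+\bigg(\kappa\int_\gamma^\infty s(t)\ln\frac{eS(t)}{s(t)}\,\frac{2\,dt}{t^3}\bigg)^{1/2},\tag{14}$$

where the integrand is zero when $s(t)=0$. Now $s\ln(eS/s)\le S$. For $\tau=-\theta$ and $d=|m_Q-\theta|$, we have $|z_Q-\tau|\ge d$, so $S(t)\le\bar P(d<t)$. Since $\int_\gamma^\infty2\bar P(d<t)t^{-3}dt=\bar{\mathrm E}\max(d,\gamma)^{-2}$, we obtain $\Psi(\kappa)\le\Phi_{\bar P}(d,\kappa)$. This proves (5) and (6). $\square$

For Proposition 2 we need posteriors with prescribed margins.

**Lemma 5** *Let the inputs be distinct and let $z\in[-\rho,\rho]^N$. Take disjoint groups of indices. For each group, take at most two nonzero displacements $d$, supported on that group, with $z+d\in[-\rho,\rho]^N$. There is a prior with the following property. Whenever each $d_G$ is zero or one of the displacements of the group $G$, some posterior satisfies*

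$$z_Q=z+\sum_Gd_G,\qquad\mathrm{KL}(Q\|Q_0)\le\frac6{(1-\rho)^3}\sum_G\|d_G\|_\infty^2.$$

**Proof** Work on the coordinates of one group $G$. For a displacement $d$, let $\eta=\min(1,\|d\|_\infty/(1-\rho))$. The vectors

$$h^+=z+d/\eta,\qquad h^-=z-(1-\rho)d/(2\eta)$$

lie in $[-1,1]^G$. With weights $\frac{1-\rho}{3-\rho}$ and $\frac2{3-\rho}$, they average to $z$. Let the prior of the group be the equal mixture of these two-point laws over its displacements. It has mean $z$ and gives $h^+$ mass at least $(1-\rho)/6$.

Mix this prior with the point mass at $h^+$, giving the latter weight $\eta$. The mixture has mean $z+d$. Its $\chi^2$-divergence from the prior, and hence its KL divergence, is at most $6\eta^2/(1-\rho)$.

Take products over the groups, and keep all other coordinates equal to $z_i$. Finally, round each coordinate independently to a sign with the same mean, and multiply it by $y_i$. This produces binary voters with the required margins and does not increase the divergence. $\square$

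**Proof of Proposition 2** If $r=0$ then $\Psi=0$ and one posterior suffices, so assume $r>0$. Put $\kappa=K/n$.

*Step 1: a discrete form of $\Psi$.* Consider the levels $k=0,\dots,k^*$ for which $e_k:=4^k/(2n)\le r$. By continuity there is $\lambda>0$ such that, with $q_k=\min(1,\lambda\pi(e_k))$,

$$\Gamma:=\sum_ke_kq_k=\kappa/\lambda.$$

We claim that $\Psi(\kappa)\le7\Gamma$. Note that $\int_{e_k}^{4e_k}\pi\le3e_k\pi(e_k)$.

If some $q_k$ equals $1$, take the largest such $k$ and $\alpha=4e_k\le4\Gamma$. Then $\int_\alpha^\infty\pi\le3\Gamma/\lambda$, and the claim follows.

Otherwise let $\alpha\downarrow0$. Since $s$ takes values in $e_0\mathbb Z$ and $S\ge2s$, we have $\pi(\epsilon)\le\pi(e_0)(1+\log_2(e_0/\epsilon))$ for $\epsilon<e_0$. Hence $\int_0^{e_0}\pi\le3e_0\pi(e_0)$ and $\int_0^\infty\pi\le6\Gamma/\lambda$, and the claim follows again.

*Step 2: choice of radii and levels.* By (2), there are radii $t_k$ with

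$$s(t_k)\ge e_k,\qquad t_k^2\le\frac{2\lambda}{q_k}\ln\frac{S(t_k)}{e_k}.\tag{15}$$

We select a set $\mathcal K$ of levels such that

$$\sum_{k\in\mathcal K}e_kq_k\ge\frac\Gamma2,\qquad\sum_{k\in\mathcal K}\min(t_k,1)^2\le192.\tag{16}$$

If $q_{k^*}=1$, the set $\{k^*\}$ works. Otherwise let $\mathcal K=\{k:e_kq_k\ge2^{k-k^*}\Gamma/4\}$, which gives the first inequality. In this case (7) gives $\Gamma\ge\lambda e_{k^*}\ln(1/e_{k^*})/4$. For $k=k^*-i\in\mathcal K$, it follows from (15) and $e_{k^*}\le1/2$ that

$$t_k^2\le\frac{8\lambda\,2^ie_k\ln(1/e_k)}\Gamma\le32\cdot2^{-i}(1+2i).$$

Summing over $i\ge0$ gives the second inequality.

*Step 3: disjoint points for the levels.* Each side of the band of radius $t_k$ contains at least $4^k$ points. Let the larger side contain $\ell_k$ points, and put

$$p_k=\lceil4^k/2\rceil,\qquad M_k=\big\lfloor\sqrt{\ell_k/4^k}\big\rfloor,\qquad\Lambda_k=\log_2(M_k+1)\ge1.$$

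Since $S(t_k)/e_k\le2\ell_k/4^k\le(M_k+1)^3$, inequality (15) gives $t_k^2\le6\lambda\Lambda_k/q_k$.

Level $k\in\mathcal K$ requests $p_k$ points from the smaller side of its band and $p_kM_k$ from the larger side. A request made to a side with $\ell$ points has size at most $p_k2^{-k}\sqrt\ell$. On each side of the cut the bands are nested, and we serve the requests in increasing order of $\ell$. Up to and including a request made to $\ell$ points, the total demand is at most

$$\sqrt\ell\sum_{k:\,4^k\le\ell}p_k2^{-k}\le\ell.$$

All requests can therefore be met with disjoint sets.

*Step 4: the posteriors.* At level $k$, form $b_k=\lceil p_kq_k^2/\Lambda_k\rceil\le p_k$ disjoint blocks, and let $g_k=\lfloor p_k/b_k\rfloor\ge p_k/(2b_k)$. A block consists of a group $G_0$ from the smaller side and groups $G_1,\dots,G_{M_k}$ from the larger side, all of size $g_k$. The larger-side points of a block are sorted by $z$, and their groups are consecutive in this order. Let $\beta_j$ be the vector of values of $z$ on $G_j$.

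Each block has options $j=0,\dots,M_k$. Under option $j$, the group $G_j$ receives the values $\beta_0$, each $G_i$ with $i<j$ receives $\beta_{i+1}$, and the other groups are unchanged. Membership in $A$ moves with the values. Every choice of options is thus a permutation of $(z,A)$, and each group has at most two nonzero displacements.

The values in a block have range at most $R=2\min(t_k,1)$, so no displacement exceeds $R$ in sup norm. Sorting gives $\sum_{i\ge1}\|\beta_{i+1}-\beta_i\|_\infty\le2R$. The squared displacements in a block therefore sum to at most $4R^2$. By (16) and $p_k\le2ne_k$,

$$\sum_{k\in\mathcal K}b_k\min(t_k,1)^2\le6\lambda\sum_{k\in\mathcal K}p_kq_k+192\le12K+192.$$

Lemma 5 realizes every choice of options by a posterior of divergence at most $C_\rho K$. These posteriors form $\mathcal Q$.

*Step 5: the gap.* Let $\xi_i=1$ on $U$ and $\xi_i=-1$ on $L$, and write $\xi(G)=\sum_{i\in G}\xi_i$. Option $j$ in a block changes $P_u(A)-P_l(A)$ by $\pm(\xi(G_j)-\xi(G_0))/n$, with a sign that depends only on the block. As $\xi$ is symmetric in law, the expected maximal gap equals

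$$\frac1n\sum_{\text{blocks}}\mathbb E\max_j\big(\xi(G_j)-\xi(G_0)\big).$$

Generate $\xi$ from independent uniform signs $\sigma$ by flipping randomly chosen entries of the majority sign until the vector is balanced. If the majority has size $n'\in[n,2n]$, then $\mathbb E[\langle\xi,v\rangle\mid\sigma]=\frac n{n'}\langle\sigma,v\rangle$ for every $v$ whose entries sum to zero. The maximum is nonnegative, so by Jensen's inequality each summand is at least $\frac12\mathbb E\max_j\sigma(G_j)$.

We use the Sudakov minoration for Bernoulli processes [14]. It states that if $M\geq 2$ vectors $v_j$ have sup norm at most $1$ and pairwise Euclidean distances at least $a$, then $\mathbb E\max_j\langle\sigma,v_j\rangle\ge c_0\min(a\sqrt{\ln M},a^2)$ for a universal $c_0>0$. Level $k$ therefore contributes at least a universal constant times

$$\frac{b_k}n\min\big(\sqrt{g_k\Lambda_k},\,g_k\big)\ge\frac{p_kq_k}{2n}\ge\frac{e_kq_k}2.$$

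Summing over $\mathcal K$ and using (16) and Step 1 completes the proof. $\square$

**Proof of Proposition 3** Put $\kappa=K/l$, and choose $\gamma>0$ such that

$$\Gamma:=\mathrm E_\nu\min(1,\gamma^2/m^2)=\kappa/\gamma^2.$$

Using this $\gamma$ in (3) gives $\Phi_\nu(m,\kappa)\le2\Gamma$. Also $\Gamma\ge\min(1,\gamma^2)$, which implies $\Gamma^2\ge\min(1,\kappa)\ge1/u$. For $j\ge0$, let $\mathcal I_j=\{i:2^{-j-1}<m_i\le2^{-j}\}$ and $q_j=\min(1,4^j\gamma^2)$. Then

$$\Gamma/4\le\sum_j\nu(\mathcal I_j)q_j\le\Gamma.$$

*The posteriors.* Divide $\mathcal I_j$ into groups of size $\lceil N/(lq_j^2)\rceil$, the last one possibly smaller. The prior draws an independent uniform sign $\eta_G$ for each group $G\subseteq\mathcal I_j$. It then outputs, at each $i\in G$, an independent sign of mean $\eta_G2^jm_i$. For a sign vector $\omega$, the posterior $Q_\omega$ does the same, except that $\eta_G$ has mean $2^{-j}\omega_G$. Its unsigned margin is $m$, its vote on $G$ is $\omega_G$, and

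$$\mathrm{KL}(Q_\omega\|Q_0)\le\sum_j4^{-j}\big(1+l\nu(\mathcal I_j)q_j^2\big)\le\tfrac43+l\gamma^2\Gamma\le3K.$$

*The labels.* We use a hypercube of labelings, as in Assouad's method. Draw independent uniform signs $\zeta_G$. Given these, draw the labels independently, with mean $\beta_G\zeta_G$ on $G\subseteq\mathcal I_j$, where $\beta_G=q_j/4$. Let $(\tilde\zeta,\tilde y)$ be a conditionally independent copy of $(\zeta,y)$, given the split and the observed labels. The risk of $B_{Q_\zeta}$ under $\tilde y$ minus its risk under $y$ is

$$D=\frac1{2u}\sum_G\sum_{i\in G\cap U}\zeta_G(y_i-\tilde y_i).$$

Fix the split, let $l_G=|G\cap L|$, and let $f_\pm$ be the laws of the observed labels in $G$ when $\zeta_G=\pm1$. Then

$$\mathbb E[\zeta_G\tilde\zeta_G\mid L]=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2-2(1-\beta_G^2)^{l_G/2}\le2l_G\beta_G^2.$$

For $i\in G$ we have $\mathbb E[l_G\mid i\in U]=(|G|-1)l/(N-1)\le2/q_j^2$. Hence $\mathbb E[\zeta_G\tilde\zeta_G\mid i\in U]\le1/4$, and

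$$\mathbb ED\ge\frac3{8N}\sum_G|G|\beta_G\ge\frac{3\Gamma}{128}.$$

Given $(L,\zeta,\tilde\zeta)$, the unobserved labels are independent. The conditional mean of $D$ is at most $\frac1u\sum_G|G|\beta_G\le\Gamma/2$ in absolute value, and its conditional variance is at most $1/(2u)\le\Gamma^2/2$. So $\mathbb ED^2\le\Gamma^2$. The Paley–Zygmund inequality, which only requires $\mathbb ED>0$, gives

$$\Pr(D\ge3\Gamma/256)\ge(3/256)^2>10^{-4}.$$

The labelings $y$ and $\tilde y$ give the same values of $F$, and $(L,\tilde y)$ has the same law as $(L,y)$. So $F$ is valid for $\tilde y$ with probability at least $1-c$. On that event, $F(Q_\zeta)$ exceeds the risk under $y$ by at least $D$. Taking $c=5\cdot10^{-5}$ and averaging over $y$ yields the required labeling. $\square$

## 3 Relationship with margin bounds and self-learning

Theorem 1 holds for all cuts simultaneously, so it can be averaged over their position. This gives a single-margin bound.

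**Corollary 6** *There is a universal $C'$ such that the following holds on the event of Theorem 1. For all $Q$, $\theta\in\mathbb R$ and $\gamma>0$ with $\kappa':=\kappa_Q/\gamma^2\le1$, and with $\hat L=P_l(z_Q\le\gamma-\theta)$,*

$$P_u(z_Q\le-\theta)\le\hat L+C'\Big(\sqrt{\hat L\big(\kappa'\ln(e/\hat L)+\iota\big)}+\kappa'\ln(e/\kappa')+\iota\Big).$$

**Proof** Write $z=z_Q+\theta$. Let $H(x)=x\ln(e/x)$ on $[0,1]$ and $H(x)=1$ for $x>1$. This function is concave and nondecreasing. Draw $\tau\in(0,\gamma)$ with density $12d(\tau)^2/\gamma^3$, where $d(\tau)=\min(\tau,\gamma-\tau)$. Put $\phi(v)=\Pr(\tau>v)$ and $\chi=\min(\phi,1-\phi)$. Then $\chi(v)=4d(v)^3/\gamma^3$ on $(0,\gamma)$, and $\chi=0$ elsewhere.

Let $\eta=1/(48C)$. The event $|v-\tau|<\eta d(\tau)$ forces $v\in(0,\gamma)$ and $d(\tau)\le2d(v)$. Its probability is therefore at most $4\eta d(v)\cdot48d(v)^2/\gamma^3=\chi(v)/C$.

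Apply (4) to the set $\{z<\tau\}$, and use (14) at radius $\eta d(\tau)$ with $s\ln(eS/s)\le H(\bar P(z<\tau))$. Average over $\tau$. Since $\mathbb E\,d(\tau)^{-2}=12/\gamma^2$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathrm E_u\phi(z)-\mathrm E_l\phi(z)\le\bar{\mathrm E}\chi(z)+O\Big(\sqrt{\kappa'H(\bar{\mathrm E}\phi(z))}+\sqrt{\iota\,\bar{\mathrm E}\phi(z)}\Big).$$

Let $Z=\mathrm E_u(\phi-\chi/2)(z)$. We have $P_u(z\le0)\le Z$, $\mathrm E_l(\phi+\chi/2)(z)\le\hat L$ and $\bar{\mathrm E}\phi(z)\le Z+\hat L$. Hence

$$Z\le\hat L+O\Big(\sqrt{\kappa'H(Z+\hat L)}+\sqrt{\iota(Z+\hat L)}\Big).$$

If $Z\le2\hat L$, the claim follows from $H(3\hat L)\le3H(\hat L)$. Otherwise the last display gives $Z=O(\kappa'\ln(e/Z)+\iota)$. Then either $Z\le\kappa'$ or $\ln(e/Z)\le\ln(e/\kappa')$, and the claim follows again. $\square$

Take $\theta=0$ and the uniform prior on a finite class $\mathcal H$, so that $\mathrm{KL}(Q\|Q_0)\le\ln|\mathcal H|$. For i.i.d. data, letting $u\to\infty$ recovers the main theorem of [10]. Indeed, a vote that violates the limiting inequality can be chosen from the labeled sample alone. By the law of large numbers, it almost surely violates Corollary 6 for all large $u$.

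The corollary also gives a direct comparison with [2]. Dropping the positive part in (1) shows that (1) exceeds $R_u(B_Q)$ by at least

$$\inf_{\gamma\in(0,1]}\Big\{\tfrac12P_u\big(B_Q=y\wedge m_Q\le\gamma/2\big)+\varepsilon_G/\gamma\Big\}.$$

Now apply Corollary 6 with $\theta=0$ and width $\gamma/4$. Bound its term $\hat L$ by a second application, with $\theta=-\gamma/4$ and with $L$ and $U$ exchanged, which is allowed because (4) is symmetric. This shows that our bound, replaced by $1$ when it is vacuous, exceeds $R_u(B_Q)$ by at most

$$P_u\big(B_Q=y\wedge m_Q\le\gamma/2\big)+O\big(\sqrt{\kappa_Q+\iota}/\gamma\big).$$

So when the Gibbs slack $\varepsilon_G$ has its usual order $\sqrt{\kappa_Q+\iota}$, our excess is never more than a constant times that of (1).

A self-learning algorithm assigns pseudo-labels to the examples of margin above $\theta$. By (6), the fraction of these that are wrong satisfies

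$$P_u(B_Q\ne y\mid m_Q>\theta)\le\frac{R_{l\wedge\theta}(B_Q)+C\big(\Phi_{\bar P}(|m_Q-\theta|,\kappa_Q)+\sqrt\iota\,\big)}{P_u(m_Q>\theta)}.$$

In [2], the errors below the threshold enter the Gibbs risk and are then charged to the examples above it. Here the leading term counts only errors above the threshold. Moreover, (6) is uniform in $Q$ and $\theta$. A single event therefore bounds the number of wrong pseudo-labels assigned in every round, even though later posteriors are trained on earlier pseudo-labels.

## 4 An Example

Consider large samples in which the unsigned margins follow the law $P(m_Q<t)=t^\beta$ on $(0,1]$, and in which the vote errs on a quarter of the examples at every margin. The risk is $1/4$.

Even with $\varepsilon_G=0$, the infimum in (1) is attained at $\gamma^{\beta+1}=1/4$ and equals $4^{-\beta/(\beta+1)}$. For $\beta=1$ this is twice the true risk. The single-margin bound of [10] has excess of order $\inf_\gamma\{\gamma^\beta+\sqrt\kappa/\gamma\}$. In (5), the mean of $\max(m_Q,\gamma)^{-2}$ has order $\gamma^{\beta-2}$, $\ln(e/\gamma)$ or $1$, according as $\beta<2$, $\beta=2$ or $\beta>2$. Table 1 lists the resulting rates.

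Table 1: Order of the slack of each bound as $\kappa\to0$, for fixed $\beta$ and $\delta$, with $\kappa=(\ln|\mathcal H|+1)/n$.

| Bound | $0<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| Amini, Laviolette and Usunier [2] | $1$ | $1$ | $1$ |
| Larsen and Schalburg [10] | $\kappa^{\beta/(2\beta+2)}$ | $\kappa^{1/3}$ | $\kappa^{\beta/(2\beta+2)}$ |
| Theorem 1 | $\kappa^{\beta/(\beta+2)}$ | $\sqrt{\kappa\ln(1/\kappa)}$ | $\sqrt\kappa$ |

By Proposition 3, the last row is optimal among posteriors with this unsigned margin law and divergence of order $n\kappa$. This includes the logarithm at $\beta=2$.

## 5 Conclusions

We have shown that the gap between the labeled and unlabeled errors of a majority vote is governed by the functional $\Psi$ of its margin distribution, with no logarithmic factor separating the upper and lower bounds. Its relaxation $\Phi$ gives a computable risk bound that is optimal up to a constant for each unsigned margin distribution, and it extends to the errors above any threshold.

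Two limitations remain. First, our constants are large and have not been optimized, so (1) may be numerically smaller on small samples. One can take the minimum of the two bounds, each at confidence level $\delta/2$. Second, the constant $C_\rho$ in Proposition 2 deteriorates as the signed margins approach $\pm1$. Theorem 1 and Proposition 3 have no such restriction, but the exact order for each signed distribution of a nearly unanimous vote is left open.

## References

[1] Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M. & Yogev, E. (2021) Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.

[2] Amini, M.R., Laviolette, F. & Usunier, N. (2008) A transductive bound for the voted classifier with an application to semi-supervised learning. In *Advances in Neural Information Processing Systems 21*.

[3] Audibert, J.-Y. & Bousquet, O. (2007) Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* **8**:863-889.

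[4] Bastian, J., Leblanc, B., Germain, P., Habrard, A., Metzler, G., Morvant, E. & Viallard, P. (2026) On the disintegration of the stochastic majority vote: from PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803.

[5] Bégin, L., Germain, P., Laviolette, F. & Roy, J.-F. (2014) PAC-Bayesian theory for transductive learning. In *International Conference on Artificial Intelligence and Statistics*.

[6] Feofanov, V., Devijver, E. & Amini, M.R. (2021) Multi-class probabilistic bounds for self-learning. arXiv:2109.14422.

[7] Grønlund, A., Kamma, L. & Larsen, K.G. (2020) Margins are insufficient for explaining gradient boosting. In *Advances in Neural Information Processing Systems 33*.

[8] Høgsgaard, M.M. (2026) Tight generalization bound for AdaBoost. arXiv:2607.26838.

[9] Koltchinskii, V. & Panchenko, D. (2002) Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* **30**(1):1-50.

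[10] Larsen, K.G. & Schalburg, N. (2025) Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

[11] Leblanc, B. & Germain, P. (2025) A framework for bounding deterministic risk with PAC-Bayes: applications to majority votes. arXiv:2510.25569.

[12] Masegosa, A.R., Lorenzen, S.S., Igel, C. & Seldin, Y. (2020) Second order PAC-Bayesian bounds for the weighted majority vote. In *Advances in Neural Information Processing Systems 33*.

[13] Schapire, R.E., Freund, Y., Bartlett, P. & Lee, W.S. (1998) Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* **26**(5):1651-1686.

[14] Talagrand, M. (2014) *Upper and Lower Bounds for Stochastic Processes.* Springer.

[15] van Handel, R. (2015) Chaining, interpolation, and convexity. arXiv:1508.05906.

[16] Wei, C. & Ma, T. (2019) Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284.

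[17] Zhang, T. (2002) Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* **2**:527-550.
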